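# Adaptive Enrollment That Emulates Randomization in Single-Arm Trials with External Controls

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective enrollment can bring the covariate means of a single-arm trial into line with those of a published external control. It can also distort other features of the cohort, enough to drive the type I error of the one-sample log-rank test to one. We introduce an enrollment rule that uses the published means and needs neither the candidate distribution nor the final sample size. For arbitrary bounded covariates, its cumulative imbalance stays bounded in probability, and its screening cost is within a factor $1+\varepsilon$ of the minimum. Our main theorem identifies the distribution of the entire cohort: once the order of entry is discarded, it is asymptotically equal in total variation to that of an independent sample conditioned on its covariate total. Under the selection model of matching-adjusted indirect comparison, the externally controlled trial is therefore asymptotically indistinguishable from a randomized trial with the same baseline summaries. Every order-free test that is conditionally valid in that randomized trial remains asymptotically valid, whatever the endpoint or statistic. We also obtain an unweighted log-rank test for general covariates and an equivalence between sequential randomization and rerandomization.

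## 1. Introduction

When a concurrent control arm is not feasible, a single-arm trial (SAT) is often compared with an external control (EC) known through published summaries. Matching-adjusted indirect comparison (MAIC) weights the trial patients until their covariate means equal the published ones (Signorovitch et al., 2012). The weights cost effective sample size. Xin et al. (2026) proposed covariate-adaptive enrollment (CAE), which moves the adjustment into recruitment by means of a biased coin. Under a drift condition they proved strong balance, meaning that the cumulative imbalance is $O_p(1)$. Their inference covers finitely many strata with known target proportions, and continuous outcomes with a linear conditional mean.

These results leave a basic question open: what kind of sample does adaptive enrollment produce? A trial report contains survival curves, quantiles, subgroup comparisons and safety analyses, and agreement in a few means justifies none of them. Section 2 shows that the biased coin can create a bias where ordinary enrollment has none.

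Covariate-adaptive randomization has a related difficulty, the shift problem of Liu et al. (2025). Fang and Ma (2026) removed the shift while keeping strong balance. Zhang (2026) also prevented variance inflation, with a slower rate of balance. Tao and Zhang (2026) obtained all three properties for discrete covariates. These results describe the cohort through limit laws for sums.

A description of the whole sample is available for designs defined by conditioning, such as rejective sampling (Fuller, 2009) and rerandomization (Morgan and Rubin, 2012). Those designs redraw entire samples or allocations, which a recruiting trial cannot do. Conditioned samples have been approximated by exponential tilting over short runs (Diaconis and Freedman, 1988) and long runs (Broniatowski and Caron, 2014). Both constructions use a known distribution, and neither keeps the running imbalance bounded.

We study a rule that multiplies an estimated MAIC weight by a coin whose bias is affine in the candidate's covariates. Affine feedback is not itself new. It appears in the online thinning of Dwivedi et al. (2019) and Ezeunala et al. (2026), and in the procedure of Tao and Zhang (2026). The new finding is that, asymptotically, it leaves no trace in the unordered cohort other than the value of the total.

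We prove three things. First, the rule is strongly balanced whenever the target is interior to the candidate range, at nearly the least possible screening cost. Second, and mainly, the whole cohort approaches a conditioned independent sample in total variation. This holds uniformly over candidate distributions with a given overlap, with no density, lattice or outcome assumption. Third, the one-sample log-rank test is valid without weights or strata.

Section 2 gives the motivating example, Section 3 the design and analysis, and Section 4 the theory. Section 5 discusses limitations. The appendices treat two-arm randomization and contain the proofs.

## 2. A Three-Level Prognostic Score with a Published Mean

Suppose a score $x$ is uniform on $\{-1,0,1\}$ in both the candidate and the external population. Only its mean, zero, and a pooled survival curve are published. There is no covariate shift, so ordinary enrollment gives a valid comparison.

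Apply the coin of Xin et al. (2026) with acceptance probabilities $0.9$, $0.6$ and $0.3$ for candidates who decrease, preserve and increase the squared imbalance. The conditions of their balance theorem hold. The imbalance is a birth–death chain with stationary probabilities $3^{-|d|}/2$, $d\in\mathbb Z$. In the long run, a candidate with $x=\pm1$ is accepted with probability
$$\tfrac14(0.9)+\tfrac34(0.3)=0.45,$$
and a candidate with $x=0$ with probability $0.6$. The enrolled proportions converge to $(0.3,0.4,0.3)$. The mean is correct, so the MAIC weights tend to one and do not repair the distortion.

Let $\mu_x$ be the mean log-rank score at level $x$. Under the null, $\mu_{-1}+\mu_0+\mu_1=0$, so the cohort's mean score converges to $0.1\mu_0$. This is nonzero if, for instance, the middle level has the lowest hazard. The type I error then tends to one. The stratified test of Xin et al. is not contradicted, since it needs all three external proportions.

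## 3. Affine-Coin Enrollment and Subsequent Analysis

### 3.1. Enrollment Using Published Covariate Means

A patient record $W$ takes values in a standard Borel space $\mathcal W$. It includes measured and unmeasured covariates and all potential outcomes. Candidate records are i.i.d. from an unknown law $P$, and we write $Pf=\int f\,dP$.

The baseline features $x=x(W)$ lie in a known compact set $\mathcal X\subset\mathbb R^k$, scaled to have diameter at most one. The published target is $\mu\in\operatorname{conv}(\mathcal X)$. Put $u=x-\mu$, so that $\|u\|\le1$.

Let $W_1,W_2,\dots$ be the enrolled records, and let $N_m$ be the number of candidates screened up to the $m$th enrollment. Fix $\varepsilon\in(0,1)$, and define the imbalance and the feedback by
$$D_m=\sum_{i\le m}u_i,\qquad a(d)=-\frac{\varepsilon d}{\max(1,\|d\|)}.$$

While $i-1$ patients are enrolled, accept a candidate with probability
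$$\phi_i(u)=\frac{\exp(\hat\lambda_i^\top u)}{\max_{x'\in\mathcal X}\exp\{\hat\lambda_i^\top(x'-\mu)\}}\cdot\frac{1+a(D_{i-1})^\top u}{1+\varepsilon}.\tag{3.1}$$
Both factors lie in $(0,1]$. The first is an MAIC weight, refitted whenever enrollment doubles. Specifically, let $u^c_1,u^c_2,\dots$ be the centered features of all screened candidates, and put
$$\tilde\lambda_N=\arg\min_\lambda\ \frac1N\Big\{\sum_{l\le N}\exp(\lambda^\top u_l^c)+\|\lambda\|^2\Big\}.\tag{3.2}$$
Set $\hat\lambda_1=0$, and set $\hat\lambda_i=\tilde\lambda_{N_n}$ for $n<i\le2n$, $n=1,2,4,\dots$. We call this rule *affine-coin enrollment*.

### 3.2. Analysis after Enrollment

Suppose a cumulative hazard $\Lambda_0$ is published. The log-rank score of a patient with follow-up time $Y$ and event indicator $\Delta$ is $M=\Delta-\Lambda_0(Y)$. Let $\hat\sigma^2$ be the residual variance from the least squares regression of $M_i$ on an intercept and $x_i$. We use the unweighted statistic $\sqrt m\,\bar M/\hat\sigma$.

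If $n_0$ external records become available, any two-sample statistic can be used. Partition $\mathbb R^k$ into half-open cubes of side $\delta_m>0$, and let $I_m$ be the cube containing $\sum_{i\le m}x_i$. Call $(\mu,I_m)$ the *baseline table*. Pool the observed records and consider all divisions into groups of sizes $n_0$ and $m$ that reproduce this table. The conditional permutation $p$-value is the fraction of these divisions whose statistic is at least the observed one.

## 4. Theoretical Guarantees

### 4.1. Balance and Screening Cost

**Assumption 4.1 (Overlap).** For some $\rho_0>0$,
$$\rho(P,\mu):=\inf_{\|v\|=1}P(v^\top u)_+\ge\rho_0.$$

Such a $\rho_0$ exists exactly when $\mu$ is interior to the convex hull of the support of $x$. Define
$$\Psi(\lambda)=Pe^{\lambda^\top u},\qquad dP_\lambda=e^{\lambda^\top u}\,dP/\Psi(\lambda).$$
The function $\Psi$ is strictly convex, with $\Psi(0)=1$ and $\Psi(\lambda)\ge\rho_0\|\lambda\|$. It therefore has a unique minimizer $\lambda^*$, and $\|\lambda^*\|\le1/\rho_0$. The law $Q=P_{\lambda^*}$ satisfies $Qu=0$ and is the population targeted by MAIC. Its largest weight is
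$$L=\max_{x\in\mathcal X}e^{\lambda^{*\top}(x-\mu)}/\Psi(\lambda^*).$$

**Theorem 4.1 (Balance and Cost).** *Under Assumption 4.1, affine-coin enrollment satisfies:*

1. *$\|D_m\|=O_p(1)$, and $\|D_m\|=O(\log m)$ almost surely;*
2. *$N_m/m\to(1+\varepsilon)L$ almost surely.*

**Proposition 4.1 (Lower Bounds).** *Let Assumption 4.1 hold, and let $\mathcal X$ be the support of $x$. Consider any enrollment rule, possibly one that knows $P$.*

1. *If the enrolled proportion in every measurable set $E$ converges in probability to $Q(E)$, then $\mathbb P(N_m\ge L'm)\to1$ for every $L'<L$.*
2. *If $P=Q$ and $\|D_m\|=O_p(1)$, then $N_m/m$ cannot converge in probability to $L=1$.*

Part 1 is the familiar lower bound for rejection sampling. Part 2 shows that $\varepsilon$ cannot in general be set to zero. In the neuroblastoma setting of Xin et al. (2026), $L=200/139\approx1.44$.

### 4.2. The Distribution of the Enrolled Cohort

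Let $\mathbf W_m$ list the first $m$ enrolled records in uniformly random order. For a cube $I$, write $P_\lambda^m(\cdot\mid I)$ for the law of $m$ independent draws from $P_\lambda$, conditioned on their feature total lying in $I$.

**Theorem 4.2 (Equivalence to a Conditioned Random Sample).** *Fix $\rho_0>0$, $\lambda_0\in\mathbb R^k$ and any positive sequence $\delta_m\to0$. Under affine-coin enrollment,*
$$\sup_{(P,\mu):\ \rho(P,\mu)\ge\rho_0}\ \mathbb E\,\big\|\mathcal L(\mathbf W_m\mid I_m)-P_{\lambda_0}^m(\cdot\mid I_m)\big\|_{\mathrm{TV}}\longrightarrow0.$$

With $\lambda_0=0$, the theorem says that the cohort looks like $m$ unselected candidates who happened to have the observed total. If $\lambda^*\ne0$, such a group is exponentially rare, because $P^m(\|\sum_iu_i\|\le K)\le e^{K\|\lambda^*\|}\Psi(\lambda^*)^m$ and $\Psi(\lambda^*)<1$. The design produces one sequentially from about $(1+\varepsilon)Lm$ candidates.

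**Remark 4.1.** The order of entry must be discarded. Halfway through a conditioned sample the imbalance has order $\sqrt m$, whereas $D_{\lfloor m/2\rfloor}=O_p(1)$.

Uniformity in $\mu$ allows the published target to be random.

**Assumption 4.2 (MAIC Selection Model).** The $n_0=n_0(m)$ external records are i.i.d. from $P_{\lambda_0}$ for some unknown $\lambda_0$, independently of the candidates. The target $\mu$ is a symmetric function of their features with countably many values, such as the rounded mean. Moreover, $\mathbb P\{\rho(P,\mu)\ge\rho_0\}\to1$.

The *reference trial* draws $n_0+m$ patients from $P_{\lambda_0}$ and randomizes $n_0$ of them to control. Its baseline table is computed from its two arms in the same way.

**Corollary 4.1 (Emulation of a Randomized Trial).** *Under Assumption 4.2, compare the joint law of the external records and $\mathbf W_m$, given the baseline table, with the law of the two arms of the reference trial, given the same table. Their expected total variation distance tends to zero.*

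*Hence any sequence of tests with level $\alpha$ conditionally on the table in the reference trial has asymptotic level at most $\alpha$ when applied to these data. In particular, this holds for the permutation test of Section 3.2, with any statistic, under the sharp null of no treatment effect.*

Since records contain potential outcomes, the equivalence also holds under alternatives. Sampling error in the external control is included.

### 4.3. A One-Sample Log-Rank Test for General Covariates

For $M\in L^2(Q)$, write $M=QM+\beta^\top u+\psi$, where $\psi$ is orthogonal to $1$ and $u$ in $L^2(Q)$. Put $\sigma_M^2=Q\psi^2$ and $\Sigma=Q(uu^\top)$.

**Theorem 4.3.** *Under Assumption 4.1, $m^{-1}\sum_{i\le m}f(W_i)\to_pQf$ for every $f\in L^1(Q)$. For every $M\in L^2(Q)$,*
$$\sqrt m(\bar M-QM)\xrightarrow{d}\mathcal N(0,\sigma_M^2),\qquad\hat\sigma^2\xrightarrow{p}\sigma_M^2.$$

For survival data, suppose that censoring is independent of the event time and $x$ jointly, and that $\Lambda_0$ is continuous and bounded over follow-up. The null hypothesis is that the event time has cumulative hazard $\Lambda_0$ under $Q$. The usual counting-process identities then give $QM=0$ and $QM^2=Q\Lambda_0(Y)$.

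Thus $\sqrt m\,\bar M/\hat\sigma\to_d\mathcal N(0,1)$ under the null, provided $\sigma_M>0$. The conventional estimator $m^{-1}\sum_i\Lambda_0(Y_i)$ exceeds $\sigma_M^2$ in the limit by $\beta^\top\Sigma\beta$. The conditional mean of $M$ need not be linear. In Section 2 we have $Q=P$, so the bias found there disappears.

## 5. Discussion

A single enrollment rule can deliver strong balance, nearly minimal screening and a cohort that may be analyzed as a conditioned random sample. The justification does not have to be repeated for each endpoint or statistic.

The results have four limits.

- Theorem 4.2 gives no rate, and finite-sample accuracy has not been studied here.
- The features are bounded and of fixed dimension. Poor overlap makes $L$ large, a cost that Proposition 4.1 shows to be unavoidable for an unweighted cohort.
- Analyses that use the order of entry are not covered. This includes censoring tied to that order.
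- The interpretation as a randomized trial requires Assumption 4.2, which excludes unmeasured confounding and cannot be verified from published means. Theorems 4.1–4.3 do not use it.

# Appendices

## A. Supporting Results for Two-Arm Randomization

Let patients be i.i.d., with $\|x\|\le1$ and $P(xx^\top)$ positive definite. Fix an allocation proportion $p\in(0,1)$. With treatment indicators $\tau_i$, define $D_m=\sum_{i\le m}(\tau_i-p)x_i$. Treat patient $i$ with probability
$$p+p(1-p)\,a(D_{i-1})^\top x_i.$$
Here $I_m$ denotes the cube of side $\delta_m\to0$ that contains $D_m$.

**Corollary A.1.** *This design has $\|D_m\|=O_p(1)$. Shuffle the patients, and condition on their records and on $I_m$. The expected total variation distance between the law of their assignments and that of independent Bernoulli$(p)$ assignments conditioned on $D_m\in I_m$ tends to zero.*

The sequential design thus asymptotically reproduces rerandomization with acceptance region $I_m$.

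## B. Supporting Proofs

### B.1. Affine schemes

In Sections B.1–B.5, $Q$ is any law with $\|u\|\le1$, $Qu=0$ and $\Sigma=Q(uu^\top)\succeq\nu I$, where $\nu>0$. An *affine scheme* is a sequence in which $W_i$, given the past, has $Q$-density
$$g_i=\frac{e^{\eta_i^\top u}(1+a_i^\top u)}{Q\{e^{\eta_i^\top u}(1+a_i^\top u)\}},\qquad a_i=a(D_{i-1}).\tag{B.1}$$
Here $\eta_i$ is a function of $W_1,\dots,W_{i-1}$. It satisfies $\|\eta_i\|\le Bi^{-1/3}$ and is constant on each block $(2^r,2^{r+1}]$.

Constants $c,C$ depend only on $(k,\varepsilon,\nu,B)$ and on any subscripts shown. **All limits in Sections B.1–B.5 are uniform over schemes with these parameters.**

We use the following notation.

- $\mathbb E_i$ is expectation given $W_1,\dots,W_i$.
- On $\mathcal W^n$, $S(w)=\sum_lu(w_l)$, the norm $\|\cdot\|_1$ is that of $L^1(Q^n)$, and $\operatorname{Sym}$ averages over permutations of the coordinates.
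- The ordered cohort has density $f_n(w)=\prod_{i\le n}g_i(w_i)$. The shuffled cohort has density $F_n=\operatorname{Sym}f_n$.
- For $h:\mathbb R^k\to[0,\infty)$, put $[h]_n=c_nh(S)$, where $c_n=(2\pi n)^{k/2}(\det\Sigma)^{1/2}$.
- Such an $h$ has *size* at most $C$ if it is $C$-Lipschitz and vanishes outside the ball of radius $C$.

**Proposition B.1.** *For every $\theta>0$ there are $C_\theta$ and $m_\theta$ with the following property. For every affine scheme and every $m\ge m_\theta$, some $h$ of size at most $C_\theta$ satisfies $\|F_m-[h]_m\|_1\le\theta$.*

The proof has two parts. Sections B.3 and B.4 show that appending a large fixed number of independent patients makes the density nearly constant where $S$ is bounded. Section B.5 removes the appended patients.

### B.2. Stability and cancellation

Let $\Pi f=f-Qf-u^\top\Sigma^{-1}Q(uf)$ be the projection away from affine functions. Decompose
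$$g_i=1+b_i^\top u+r_i,\qquad b_i=\Sigma^{-1}\mathbb E_{i-1}u_i,\qquad r_i=\Pi g_i.$$
Write $\|\cdot\|_Q$ for the $L^2(Q)$ norm, and put $|d|_*^2=d^\top\Sigma^{-1}d$.

**Lemma B.1.** *For an affine scheme:*

1. *$g_i\le C$ and $\|r_i\|_\infty+\|b_i-a_i\|\le Ci^{-1/3}$;*
2. *$\sup_i\mathbb Ee^{c\|D_i\|}\le C$;*
3. *$\mathbb E\|\sum_{p<i\le q}r_i\|_Q^2\le Cq^{-1/3}(q-p)$ for $0\le p<q$.*

*Proof.* The denominator of (B.1) lies in $[e^{-B},e^B]$ and equals $1+\eta_i^\top\Sigma a_i+O(\|\eta_i\|^2)$. Hence, in supremum norm,
$$g_i=(1-\eta_i^\top\Sigma a_i)(1+a_i^\top u)+\eta_i^\top u+(\eta_i^\top u)(a_i^\top u)+O(i^{-2/3}).$$
Since $\Pi$ is bounded in that norm, this gives part 1 and
$$r_i=\Pi\{(\eta_i^\top u)(b_i^\top u)\}+O(i^{-2/3}).\tag{B.2}$$

For part 2 we use the Lyapunov function $|d|_*$, as do Tao and Zhang (2026). Its increments are at most $\nu^{-1/2}$ in absolute value. When $i$ and $|D_{i-1}|_*$ exceed suitable constants, concavity of the square root and part 1 give
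$$\mathbb E_{i-1}|D_i|_*-|D_{i-1}|_*\le\frac{2b_i^\top D_{i-1}+1/\nu}{2|D_{i-1}|_*}\le-\frac{\varepsilon\sqrt\nu}{4}.$$
For small $c$ and large $i$, Taylor expansion then yields $\mathbb Ee^{c|D_i|_*}\le(1-c')\mathbb Ee^{c|D_{i-1}|_*}+C$ with $c'>0$. Iterating, and using $\|D_i\|\le i$ for the first steps, proves part 2.

The sum $\sum_{p<i\le q}b_i$ equals $\Sigma^{-1}(D_q-D_p)$ minus a sum of bounded martingale differences. Thus
$$\mathbb E\Big\|\sum_{p<i\le q}b_i\Big\|^2\le C(q-p).\tag{B.3}$$
Suppose $(p,q]$ lies in one block. Then $\eta_i$ is constant on it, and (B.2) bounds the root mean square in part 3 by
$$Cq^{-1/3}(q-p)^{1/2}+Cq^{-2/3}(q-p)\le Cq^{-1/6}(q-p)^{1/2}.$$
If $p\ge q/2$, the interval meets at most two blocks. If $p<q/2$, summing over blocks gives $Cq^{1/3}\le Cq^{-1/6}(q-p)^{1/2}$. ∎

### B.3. Re-enrolling the cohort

Let $m=n+T$, with $T\ge0$ and $n\ge\max(T,2)$. Run the scheme for $n$ steps and append $T$ independent draws from $Q$. The joint density on $\mathcal W^m$ is $f_n$, viewed as a function of the first $n$ coordinates. Define
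$$j_i=m-i+1,\qquad z_i=\frac1{j_i}\sum_{l=i}^mg_i(w_l),\qquad Z=\prod_{i\le n}z_i,$$
where $g_i$ is the function determined by $w_1,\dots,w_{i-1}$. Put $\omega_m=m^{-1/3}\log m$.

**Lemma B.2.** *We have $\operatorname{Sym}(f_n/Z)=1$. Moreover,*
$$\log Z\le\frac k2\log\frac m{T+1}+V^\top S+E_1+E_2,$$
*where $V$ and $E_1$ depend only on the first $n$ records, and*
$$\mathbb E\|V\|+\mathbb E|E_1|\le C\{(T+1)^{-1/2}+\omega_m\},\qquad\mathbb E|E_2|\le C\omega_m^{1/2}.$$

*Proof.* The identity is a sequential importance sampling identity of the kind used by Rosenbluth and Rosenbluth (1955). Order $m$ given records as follows. At step $i\le n$, choose an unused record with probability proportional to $g_i$. Order the last $T$ uniformly. An ordering $w$ then has probability $f_n(w)/\{m!\,Z(w)\}$, and these probabilities sum to one.

For the bound, put $H_l=\sum_{i\le l}r_i/j_i$. This function is determined before $W_l$ is drawn. Using $\log z\le z-1$ and exchanging sums,
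$$\log Z\le\sum_{i\le n}\frac{b_i^\top(S-D_{i-1})}{j_i}+\sum_{l\le m}H_{l\wedge n}(W_l).$$
Let $E_2$ be the last sum, and set
$$V=\sum_{i\le n}\frac{b_i}{j_i},\qquad E_1=-\sum_{i\le n}\frac{b_i^\top D_{i-1}}{j_i}-\frac k2\log\frac m{T+1}.$$

*The affine part.* If $X_i$ is adapted, $X_0=0$ and $\sup_i\mathbb E\|X_i\|^2\le C$, then
$$\mathbb E\Big\|\sum_{i\le n}\frac{\mathbb E_{i-1}(X_i-X_{i-1})}{j_i}\Big\|\le C(T+1)^{-1/2}.\tag{B.4}$$
Indeed, without the conditional expectations, summation by parts gives the bound $C/j_n=C/(T+1)$. The difference is a martingale with variance at most $C\sum_{i\le n}j_i^{-2}\le C/(T+1)$.

Taking $X_i=\Sigma^{-1}D_i$ bounds $V$. Next, expanding $|D_i|_*^2$ and using $Q|u|_*^2=k$ gives
$$-2b_i^\top D_{i-1}=k+b_i^\top Q(u|u|_*^2)+Q(r_i|u|_*^2)-\mathbb E_{i-1}\big(|D_i|_*^2-|D_{i-1}|_*^2\big).$$
Divide by $2j_i$ and sum over $i\le n$. The first term gives $(k/2)\log\{m/(T+1)\}+O\{1/(T+1)\}$. The second is at most $C\|V\|$ in absolute value. The third is at most $C\sum_ii^{-1/3}/j_i\le C\omega_m$. The fourth is covered by (B.4) and Lemma B.1(2). This bounds $E_1$.

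*The remainder.* Summation by parts gives
$$H_l=\frac1m\sum_{i\le l}r_i+\sum_{p=1}^{l-1}\frac1{j_pj_{p+1}}\sum_{p<i\le l}r_i.$$
Lemma B.1(3), Minkowski's inequality and $l-p\le j_{p+1}$ yield
$$\mathbb E\|H_l\|_Q^2\le Cl^{-1/3}/j_l.\tag{B.5}$$
Since $g_l\le C$, the martingale part of $E_2$ has variance at most $C\sum_{l\le m}\mathbb E\|H_{l\wedge n}\|_Q^2\le C\omega_m$.

Each $H_l$ is orthogonal to affine functions. The conditional mean of the $l$th term of $E_2$ is therefore $Q(H_lr_l)$ for $l\le n$, and zero for $l>n$. Substituting $r_l=j_l(H_l-H_{l-1})$,
$$2\sum_{l\le n}Q(H_lr_l)=j_n\|H_n\|_Q^2+\sum_{l<n}\|H_l\|_Q^2+\sum_{l\le n}\frac{\|r_l\|_Q^2}{j_l}.$$
This is nonnegative, and its expectation is at most $C\omega_m$ by (B.5) and Lemma B.1(1). As $\omega_m$ is bounded, the bound on $E_2$ follows. ∎

### B.4. The density after appending independent patients

We use Fourier smoothing in the manner of Stone (1965). Fix a strictly positive Schwartz probability density $\kappa$ whose Fourier transform is supported in $\{\|t\|\le\nu\}$. To construct one, normalize the squared modulus of the transform of a narrow smooth bump, and convolve with a Gaussian density. Put
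$$U_n(d)=c_n\int\kappa(d+S)\,dQ^n.$$

The characteristic function $\varphi$ of $u$ under $Q$ satisfies $|\varphi(t)-1+t^\top\Sigma t/2|\le\|t\|^3/6$. Hence $|\varphi(t)|\le e^{-\nu\|t\|^2/4}$ for $\|t\|\le\nu$. Fourier inversion gives
$$U_n(d)=\frac{(\det\Sigma)^{1/2}}{(2\pi)^{k/2}}\int\hat\kappa(t/\sqrt n)\,e^{\mathrm it^\top d/\sqrt n}\,\varphi(t/\sqrt n)^n\,dt.$$
The integrand is dominated by $e^{-\nu\|t\|^2/4}$ and approaches $e^{-t^\top\Sigma t/2}$ locally uniformly. Therefore
$$\sup_{n,d}U_n(d)\le C,\qquad U_n(d)\to1\ \text{ uniformly for bounded }d.\tag{B.6}$$

Positivity of $\kappa$ now gives the first bound below. Summing it over unit cubes and using the rapid decay of $\kappa$ gives the second. For all $n$ and $d$,
$$c_nQ^n(\|d+S\|\le K)\le C_K,\qquad c_n\int_{\|d+S\|>K}\kappa(d+S)\,dQ^n\le C/K.\tag{B.7}$$
In particular, $\|[h]_n\|_1$ is bounded in terms of the size of $h$.

For symmetric $F$ on $\mathcal W^n$, define a function on $\mathcal W^{n+1}$ by
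$$\mathcal AF(w)=\frac1{n+1}\sum_lF(w^{-l}),$$
where $w^{-l}$ omits coordinate $l$. This operator appends an independent patient and shuffles.

**Lemma B.3.**

1. *For each $\delta>0$ there is a function $\gamma$ of finite size, common to all schemes, such that $\|(F_n-[\gamma]_n)_+\|_1\le\delta$ for all $n\ge2$.*
2. $\displaystyle\lim_{T\to\infty}\limsup_{n\to\infty}\big\|\kappa(S)\,(c_T\mathcal A^TF_n-c_{n+T})\big\|_1=0.$

*Proof.* For part 1, take $T=0$. Lemmas B.1 and B.2 show that $Z/n^{k/2}$ is uniformly tight. For $J>0$, the set $E=\{F_n>J^2n^{k/2}\}$ is symmetric and has $Q^n(E)\le J^{-2}n^{-k/2}$. By Lemma B.2, $\int_E(f_n/Z)\,dQ^n=Q^n(E)$. Hence
$$\int_EF_n\,dQ^n=\int_Ef_n\,dQ^n\le\mathbb P(Z>Jn^{k/2})+J^{-1}.$$
This is small for large $J$. Since $D_n$ is also uniformly tight, any $\gamma$ that is large enough on a large enough ball will do.

For part 2, put $m=n+T$ and consider
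$$\alpha=c_T\,\kappa(S)f_n,\qquad\alpha'=c_m\,\kappa(S)f_n/Z.$$
Their symmetrizations are $c_T\kappa(S)\mathcal A^TF_n$ and $c_m\kappa(S)$, so it suffices to bound $\|\alpha-\alpha'\|_1$. Their integrals are $\mathbb EU_T(D_n)$ and $U_m(0)$. Both tend to one in the stated double limit, by (B.6) and tightness. A one-sided comparison is therefore enough.

Let $G$ be the event that $\|S\|\le K$, $\|V\|\le\delta/K$, $|E_1|\le\delta$ and $|E_2|\le\delta$. On $G$, Lemma B.2 gives $Z\le e^{3\delta}c_m/c_T$, and so $\alpha'\ge e^{-3\delta}\alpha$. Also,
$$\int_{G^c}\alpha\,dQ^m\le\frac CK+\frac{C(K+1)}\delta(T^{-1/2}+\omega_m)+\frac{Cc_T}\delta\omega_m^{1/2}.$$
The first term comes from (B.7). For the second, integrate out the last $T$ records, and use $U_T\le C$ and Markov's inequality. For the third, use $\alpha\le Cc_Tf_n$. Consequently,
$$\|\alpha-\alpha'\|_1=2\int(\alpha-\alpha')_++\int\alpha'-\int\alpha\le6\delta\int\alpha+2\int_{G^c}\alpha+\int\alpha'-\int\alpha.$$
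Let $n\to\infty$, then $T\to\infty$, and finally $K\to\infty$ and $\delta\to0$. ∎

### B.5. Proof of Proposition B.1

One step of the scheme with $\eta_i=0$ acts on symmetric functions by
$$\mathcal KF(w)=\frac1{n+1}\sum_lF(w^{-l})\{1+a(S(w^{-l}))^\top u(w_l)\}.$$
Both $\mathcal K$ and $\mathcal A$ are positive and preserve integrals, so they are $L^1$ contractions. Lemma B.1(1) gives
$$\|F_{n+1}-\mathcal KF_n\|_1\le Cn^{-1/3}.\tag{B.8}$$

The corresponding operators on functions of the total are
$$\mathsf Kh(s)=Q\big[h(s-u)\{1+a(s-u)^\top u\}\big],\qquad\mathsf Ah(s)=Q\,h(s-u).$$
Because $a$ is bounded and Lipschitz, both map functions of bounded size to functions of bounded size.

**Lemma B.4.** *Uniformly over $h$ of bounded size,*
$$\|\mathcal K[h]_n-[\mathsf Kh]_{n+1}\|_1\to0,\qquad\|\mathcal A[h]_n-[\mathsf Ah]_{n+1}\|_1\to0.$$

*Proof.* The function $\mathcal K[h]_n/c_n$ is the empirical mean of $h(s-u)\{1+a(s-u)^\top u\}$, evaluated at $s=S$. These summands are bounded, Lipschitz in $s$, and zero for $s$ outside a fixed ball. Fix $\delta>0$. By a finite net and Hoeffding's inequality, the empirical mean is within $\delta$ of $\mathsf Kh(s)$ for all $s$, except on an event of exponentially small $Q^{n+1}$-probability.

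By (B.7), $S$ lies in the ball with probability $O(1/c_n)$. Since $c_n$ grows polynomially and $c_{n+1}/c_n\to1$, the $L^1$ error is $O(\delta)+o(1)$. The argument for $\mathcal A$ is the same. ∎

The next lemma is an energy-increment argument. It finds a time at which the likelihood ratio of two cohort laws barely changes when $T$ patients are added.

**Lemma B.5.** *Let $0\le G\le\Gamma$ be symmetric and integrable on $\mathcal W^n$. Put $\ell_t=\mathcal K^tG/\mathcal K^t\Gamma\in[0,1]$, with $0/0=0$. For any integers $T,R\ge1$, some $t\in\{0,T,\dots,(R-1)T\}$ satisfies*
$$\|\mathcal A^T\mathcal K^tG-\ell_{t+T}\,\mathcal A^T\mathcal K^t\Gamma\|_1\le(1-\varepsilon)^{-T}R^{-1/2}\|\Gamma\|_1.$$

*Proof.* Put $\Gamma_t=\mathcal K^t\Gamma$ and $e_t=\int\ell_t^2\Gamma_t\,dQ^{n+t}$, so that $0\le e_t\le\|\Gamma\|_1$. Write $w=(w',y)$ with $w'\in\mathcal W^{n+t}$ and $y\in\mathcal W^T$, and let
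$$J(w)=\prod_{s\le T}\Big\{1+a\Big(S(w')+\sum_{l<s}u(y_l)\Big)^\top u(y_s)\Big\}\ge(1-\varepsilon)^T.$$
For symmetric $F$, we have $\mathcal K^TF=\operatorname{Sym}\{F(w')J(w)\}$.

The measure $d\mathfrak m=\Gamma_t(w')J(w)\,dQ^{n+t+T}$ has mass $\|\Gamma\|_1$, and $\int\ell_t(w')^2\,d\mathfrak m=e_t$. Because $\ell_{t+T}$ is symmetric,
$$\int\ell_t(w')\ell_{t+T}(w)\,d\mathfrak m=\int\ell_{t+T}\,\mathcal K^{t+T}G\,dQ^{n+t+T}=e_{t+T}=\int\ell_{t+T}^2\,d\mathfrak m.$$
It follows that
$$\int\{\ell_t(w')-\ell_{t+T}(w)\}^2\,d\mathfrak m=e_t-e_{t+T}.$$
These differences telescope, so one of the $R$ listed values of $t$ makes the right side at most $\|\Gamma\|_1/R$.

The function in the statement equals $\operatorname{Sym}[\{\ell_t(w')-\ell_{t+T}(w)\}\Gamma_t(w')]$. The lower bound on $J$ and the Cauchy–Schwarz inequality under $\mathfrak m$ finish the proof. ∎

*Proof of Proposition B.1.* Make the following choices in order. None depends on $m$ or on the scheme.

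1. Take $\gamma_0$ from Lemma B.3(1) with tolerance $\theta$. Choose $\iota>0$ such that $\iota\|[\gamma_0]_n\|_1\le\theta$ for all $n$.
2. Since $\gamma_0$ is bounded by a multiple of $\kappa$, Lemma B.3(2) gives $T$ such that, for all large $n$,
$$\|\gamma_0(S)(c_T\mathcal A^TF_n-c_{n+T})\|_1\le\theta.\tag{B.9}$$
3. Choose $0<\delta\le\theta$ with $(2\pi T)^{k/2}\|\gamma_0\|_\infty\delta\le\theta$, noting that $c_T\le(2\pi T)^{k/2}$. Take $\gamma$ from Lemma B.3(1) with tolerance $\delta$.
4. Choose $R$ such that $(1-\varepsilon)^{-T}R^{-1/2}\|[\gamma]_n\|_1\le\delta$ for all $n$.

For large $m$, let $n=m-RT$. Apply Lemma B.5 with $\Gamma=[\gamma]_n$ and $G=F_n\wedge\Gamma$, so that $\|F_n-G\|_1\le\delta$. For the resulting $t$, write
$$n'=n+t+T\le m,\qquad\ell=\ell_{t+T},\qquad p=\mathsf K^{t+T}\gamma,\qquad q=\mathsf A^T\mathsf K^t\gamma.$$
At most $RT$ steps are involved. Contraction, (B.8) and Lemmas B.4 and B.5 therefore give
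$$\|F_{n'}-\ell[p]_{n'}\|_1\le\delta+o(1),\qquad\|\mathcal A^TF_{n+t}-\ell[q]_{n'}\|_1\le2\delta+o(1).\tag{B.10}$$

The same factor $\ell$ appears in both approximations, and (B.9) determines it. Put $\chi=\ell\,\{c_Tq(S)+\iota\}$. By (B.9), the second bound in (B.10) and the choice of $\iota$,
$$\|[\gamma_0]_{n'}(\chi-1)\|_1\le\theta+2\theta+\theta+o(1).\tag{B.11}$$

Let $\tilde p=p/(c_Tq+\iota)$ and $h_1=\gamma_0\wedge\tilde p$. Then $h_1$ has uniformly bounded size, and $\ell[p]_{n'}=\chi[\tilde p]_{n'}$. For nonnegative numbers,
$$|\gamma_0\wedge(\chi\tilde p)-\gamma_0\wedge\tilde p|\le\gamma_0|\chi-1|.$$
Truncate $F_{n'}$ at $[\gamma_0]_{n'}$, replace it by $\ell[p]_{n'}$ inside the minimum, and apply (B.11). This gives
$$\|F_{n'}-[h_1]_{n'}\|_1\le\theta+\delta+4\theta+o(1).$$

Finally, put $h=\mathsf K^{m-n'}h_1$, which again has uniformly bounded size. Contraction, (B.8) and Lemma B.4 yield $\|F_m-[h]_m\|_1\le6\theta+o(1)$. Replacing $\theta$ by $\theta/7$ completes the proof. ∎

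### B.6. Reduction of the design to affine schemes

Return to $Q=P_{\lambda^*}$. We have $P(uu^\top)\succeq\rho_0^2I$ and $dQ/dP\ge e^{-1/\rho_0}$, so we may take $\nu=\rho_0^2e^{-1/\rho_0}$.

**Lemma B.6.** *For every $\zeta>0$ there is $B=B(k,\rho_0,\zeta)$ such that the entire enrolled sequence can be coupled to agree, with probability at least $1-\zeta$, with a mixture of affine schemes with parameters $(k,\varepsilon,\nu,B)$. Also, $\hat\lambda_i\to\lambda^*$ almost surely.*

*Proof.* By Hoeffding's inequality, the following both hold outside an event of probability $C\exp(-cN^{1/3})$. The gradient of the objective (3.2) at $\lambda^*$ has norm at most $CN^{-1/3}$, and $N^{-1}\sum_{l\le N}u_l^cu_l^{c\top}\succeq\rho_0^2I/2$. The Hessian is then at least $cI$ on the unit ball about $\lambda^*$. For large $N$, convexity gives $\|\tilde\lambda_N-\lambda^*\|\le CN^{-1/3}$.

The failure probabilities are summable, which proves almost sure convergence. Comparison with $\lambda=0$ shows that $\|\tilde\lambda_N\|^2\le N$ always. Hence, for a sufficiently large $B\ge1/\rho_0$,
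$$\mathbb P\{\|\tilde\lambda_N-\lambda^*\|\le\tfrac12BN^{-1/3}\text{ for all }N\}\ge1-\zeta.\tag{B.12}$$

Condition on the history at enrollment $i-1$. The function $\phi_i$ stays fixed until the next enrollment. Thus $W_i$ is independent of the list of candidates declined in between, and its law is $\phi_i\,dP/P\phi_i$. This is (B.1) with $\eta_i=\hat\lambda_i-\lambda^*$.

We may therefore generate each declined list as a measurable function of the history and a separate uniform variable $\xi_i$. Given $\xi=(\xi_i)_{i\ge1}$, each $\eta_i$ is a function of the earlier enrolled records, and (B.1) still holds.

From the first block $(n,2n]$ on which $\|\eta_i\|>B(2n)^{-1/3}$, replace $\eta_i$ by zero. For each $\xi$, the result is an affine scheme. Since $N_n\ge n$, no replacement occurs on the event in (B.12). ∎

### B.7. Proofs of Theorem 4.1 and Proposition 4.1

For affine schemes, Theorem 4.1(1) follows from Lemma B.1(2), Markov's inequality and the Borel–Cantelli lemma. Lemma B.6 transfers it to the design, since $\zeta$ is arbitrary.

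Given the history, $N_i-N_{i-1}$ is geometric with success probability $P\phi_i$. Since $\hat\lambda_i\to\lambda^*$ and $P(ue^{\lambda^{*\top}u})=0$, this probability tends almost surely to $1/\{(1+\varepsilon)L\}$. The conditional variances are thus almost surely bounded. The martingale strong law (Hall and Heyde, 1980), applied after stopping before they exceed a fixed level, proves Theorem 4.1(2).

For Proposition 4.1(1), let $E=\{dQ/dP>L'\}$. The support assumption gives $P(E)>0$, and then $Q(E)>L'P(E)$. The number enrolled in $E$ is $m\{Q(E)+o_p(1)\}$. It cannot exceed the number screened in $E$, which is $N_m\{P(E)+o(1)\}$ almost surely. The claim follows.

For part 2, choose $K$ with $\sup_i\mathbb P(\|D_i\|>K)\le1/8$. By the central limit theorem, choose $T$ with $P^T(\|S\|>2K)\ge3/4$. Among the first $m$ windows of $T$ consecutive candidates, at least $\{3/4-o_p(1)\}m$ have a total of norm above $2K$.

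If $N_m/m\to_p1$, only $o_p(m)$ of these windows contain a declined candidate. Each of the others gives a distinct $i<m$ with $\|D_{i+T}-D_i\|>2K$. The expected number of such $i$ is at most $m/4$, a contradiction. ∎

### B.8. Proofs of Theorem 4.2 and the corollaries

If $\mathbf W_m$ has $Q^m$-density $F$, summing over cubes gives
$$\mathbb E\|\mathcal L(\mathbf W_m\mid I_m)-Q^m(\cdot\mid I_m)\|_{\mathrm{TV}}=\tfrac12\|F-\mathbb E_{Q^m}(F\mid I_m)\|_1.\tag{B.13}$$
The right side is a seminorm in $F$, bounded by $\|F\|_1$.

For an affine scheme, take $h$ from Proposition B.1. On each cube, $h$ varies by at most $C_\theta\sqrt k\,\delta_m$, and it vanishes outside a fixed ball. By (B.7), the seminorm of $[h]_m$ is $O(\delta_m)$. The seminorm of $F_m$ is therefore at most $\theta+O(\delta_m)$, uniformly over schemes. Convexity extends this bound to mixtures. By Lemma B.6, (B.13) is at most $2\zeta+\theta+o(1)$ for the design, and $\zeta$ and $\theta$ are arbitrary.

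On each cube, $dP_{\lambda_0}^m/dQ^m$ varies by a factor of at most $\exp(\|\lambda_0-\lambda^*\|\sqrt k\,\delta_m)$. The two conditioned laws thus differ by $O(\delta_m)$ in total variation. This proves Theorem 4.2.

For Corollary 4.1, the external records and the enrolled cohort are independent given $\mu$. Given the table, the external records have the same law as the reference control arm, and in each trial the two arms are independent. The distance in question is thus the one in Theorem 4.2. Its expectation is at most the supremum in that theorem plus $\mathbb P\{\rho(P,\mu)<\rho_0\}$.

Under the sharp null in the reference trial, the division of the pooled records is uniform among those that reproduce the table. The permutation test therefore has conditional level $\alpha$ there.

For Corollary A.1, take $(W,\tau)$ as the record, $Q=P\otimes\mathrm{Bernoulli}(p)$ and $u=(\tau-p)x$. Then $Qu=0$ and $\Sigma=p(1-p)P(xx^\top)$. The next record has $Q$-density $1+a_i^\top u$, so this is an affine scheme with $\eta_i=0$. Lemma B.1 gives balance, and the argument above shows that (B.13) tends to zero. Conditioning also on the shuffled patient records at most doubles (B.13), because conditional expectation is an $L^1$ contraction. ∎

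### B.9. Proof of Theorem 4.3

By Lemma B.6 and bounded convergence over the mixture, it suffices to treat one affine scheme. The argument extends the martingale decomposition of Tao and Zhang (2026) to an estimated tilt. For $f\in L^1(Q)$,
$$\mathbb E_{i-1}f(W_i)=Qf+b_i^\top Q(uf)+Q(r_if).$$
By (B.3) and Lemma B.1(1), the averages of these conditional means converge in probability to $Qf$. For bounded $f$, the average of the martingale differences tends to zero. Truncation and $g_i\le C$ extend the law of large numbers to $L^1(Q)$. Applying it to the first and second moments of $(M,u)$ gives $\hat\sigma^2\to_p\sigma_M^2$.

Finally,
$$\sum_{i\le m}(M_i-QM)=\beta^\top D_m+Q\Big(\psi\sum_{i\le m}r_i\Big)+\sum_{i\le m}\{\psi(W_i)-Q(\psi r_i)\}.$$
By Lemma B.1, the first two terms are $O_p(1)$ and $O_p(m^{1/3})$. The last is a martingale whose average conditional variance tends in probability to $Q\psi^2$. The conditional Lindeberg condition holds because $g_i\le C$ and $\psi\in L^2(Q)$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives the stated limit. ∎
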